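# Sample Eigenvectors and Separable Estimation in Ill-conditioned Tensor Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separable estimation learns the graph on one mode of a normal tensor after whitening each other mode with a pilot computed from that mode's Gram matrix. Its theory assumes bounded eigenvalues on every mode, and without this assumption the Gram matrices need not be consistent. We ask how much whitening they can still provide. For a mode of dimension $d$ and a pilot sample of size $n\le d$, every function of the Gram matrix inflates the variance by a factor of at least $d/n$ in the worst case. The loss is due almost entirely to the eigenvalues. We prove that, for every covariance matrix and every orthogonally invariant sampling noise of full rank, the sample eigenvectors admit new eigenvalues that reduce the factor to $O(\log d)$. The logarithm is necessary, and five held-out tensors are enough to attain it. One further parallel step gives a non-cyclic estimator with the oracle's asymptotic variance, uniformly over all Kronecker covariances. For balanced tensors of order at least three, its pilots use seven observations in total. No fixed number of sweeps of the cyclic flip-flop algorithm has this property.

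**Keywords:** Condition Number; Graphical Models; Kronecker Covariance; Sample Eigenvectors; Tensor.

## 1 Introduction

Tensor observations often have many entries and few replicates. The Kronecker covariance model compensates for this. Once the other modes are whitened, every fiber along the mode of interest is an independent observation. Tensor graphical models are usually fitted by learning the whitening matrices cyclically (Tsiligkaridis et al. 2013, Lyu et al. 2019).

Min, Mai & Zhang (2022) proposed a separable alternative. They compute one pilot per mode, either the identity or the inverse of that mode's Gram matrix, and then solve the graphical lasso problems in parallel. This attains the rate of the cyclic methods when all covariance factors have bounded eigenvalues.

Smooth spatial or temporal modes violate that condition, and the violation affects the pilots directly. The Gram matrix of one mode is a sum over fibers whose dependence is set by the other modes. It may therefore have only $n$ effective terms, however many fibers there are. This raises the question studied here: *what can such a Gram matrix whiten when nothing is assumed about the covariances?*

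We find that its eigenvalues and eigenvectors behave very differently. For a mode of dimension $d\ge n$, no function of the Gram matrix can guarantee more than $n$ effective coordinates. This covers inversion, ridge regularization, nonlinear shrinkage and the graphical lasso. Its eigenvectors, suitably rescaled, always provide an order of $d/\log d$ effective coordinates, and this order is sharp. The proof is non-asymptotic and does not require the sample eigenvectors to be close to the population ones. It leads to a separable estimator that matches the oracle with no condition on the nuisance modes.

Section 2 sets up the problem. Section 3 gives the method, the three theorems and their relation to earlier work. Section 4 analyzes an example on which cyclic updating stalls. All proofs are in the Supplementary Materials.

## 2 Background and Problem Set-up

### 2.1 Notation

The order $M\ge2$ is fixed. For $X\in\mathbb R^{p_1\times\cdots\times p_M}$, put $p=\prod_jp_j$ and $p_{-j}=p/p_j$. We write $X_{(j)}\in\mathbb R^{p_j\times p_{-j}}$ for the mode-$j$ matricization, and $X\times\{A\}$ for the product of $X$ with $A_j$ on each mode $j$. The operator, Frobenius and entrywise maximum norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. The sum of the absolute off-diagonal entries is $\|\cdot\|_{1,\rm off}$. Unless stated otherwise, $c$ and $C$ are positive constants depending at most on $M$.

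### 2.2 Tensor Gaussian Graphical Model and Pilots

We observe $X_i=Z_i\times\{\Sigma^{1/2}\}$, $i=1,\dots,n$, where the $Z_i$ have independent standard normal entries and $\Sigma_1,\dots,\Sigma_M$ are positive definite. The target is $\Omega_m=\Sigma_m^{-1}$, identified by $\operatorname{tr}\Sigma_m=p_m$.

A *pilot* for mode $j$ is a nonzero positive semidefinite matrix $\alpha_j$. For a batch $\mathcal B$ of observations, define
$$S_j(\mathcal B;\alpha)=\sum_{i\in\mathcal B}X_{i(j)}\Big(\bigotimes_{l\ne j}\alpha_l\Big)X_{i(j)}^\top .$$
Identity pilots give the Gram matrix $S_j(\mathcal B)$. The separable estimator applies the graphical lasso to $S_m(\mathcal B;\alpha)$, and the oracle does so with $\alpha_j=\Sigma_j^{-1}$. As in the analysis of Min et al. (2022), the pilots are computed from observations outside $\mathcal B$.

For $d\times d$ matrices, we measure the quality of a pilot by
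$$\rho(\alpha,\Sigma)=\frac{d\,\operatorname{tr}\{(\alpha\Sigma)^2\}}{\{\operatorname{tr}(\alpha\Sigma)\}^2}\in[1,d].$$
It equals one exactly when $\alpha\propto\Sigma^{-1}$, and $d/\rho$ is the effective number of coordinates after whitening. The next lemma shows that $\rho$ is the exact variance inflation. For the identity pilot, this quantity appears in Efron (2009) and McCormack & Hoff (2023).

**Lemma 1.** *Fix the pilots. Put $N=|\mathcal B|p_{-m}$ and $\rho_{-m}=\prod_{j\ne m}\rho(\alpha_j,\Sigma_j)$. Then*
$$\frac{S_m(\mathcal B;\alpha)}{|\mathcal B|\prod_{j\ne m}\operatorname{tr}(\alpha_j\Sigma_j)}=\Sigma_m^{1/2}\Phi\Sigma_m^{1/2},\qquad \Phi=\sum_{i=1}^Nw_ig_ig_i^\top. \tag{1}$$
*Here the $g_i$ are independent $N(0,I_{p_m})$, and the $w_i$ are the eigenvalues of $I_{|\mathcal B|}\otimes\bigotimes_{j\ne m}\Sigma_j^{1/2}\alpha_j\Sigma_j^{1/2}$, scaled to sum to one. They satisfy $\sum_iw_i^2=\rho_{-m}/N$. If $\Phi^o$ is the oracle's matrix on the same batch, then*
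$$\operatorname{Cov}(\operatorname{vec}\Phi)=\rho_{-m}\operatorname{Cov}(\operatorname{vec}\Phi^o),\qquad \operatorname{Cov}\{\operatorname{vec}(\Phi-\Phi^o)\}=(\rho_{-m}-1)\operatorname{Cov}(\operatorname{vec}\Phi^o).$$

## 3 Proposed Method

### 3.1 The Recalibrated Separable Approach

Let $S=V\Lambda V^\top$ be a $d\times d$ positive semidefinite matrix of rank $r$, where $V=(v_1,\dots,v_d)$ is any measurable choice of eigenbasis. Let $\kappa_1,\dots,\kappa_d$ be positive numbers, to be thought of as out-of-sample variances along the $v_i$.

Draw $f_1,\dots,f_r\sim N(0,I_d)$ and $y_1,\dots,y_r\sim N(0,\Lambda)$, independently given $S$. Let $\tau_k$ be the almost surely unique vector with
$$\tau_k\in f_k+\operatorname{span}(f_1,\dots,f_{k-1}),\qquad \tau_k\perp y_1,\dots,y_{k-1}.$$
One LU factorization of the matrix $(y_k^\top f_l)$ gives all the $\tau_k$. The *recalibrated pilot* is
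$$\mathcal R(S,\kappa)=V\operatorname{diag}(\gamma)V^\top,\qquad \gamma_i=\sum_{k=1}^r\frac{\tau_{ki}^2}{\sum_{l=1}^d\tau_{kl}^2\kappa_l}. \tag{2}$$
It keeps the eigenvectors of $S$ and has no tuning parameter.

**Algorithm 1** (each step is parallel over the modes)

1. **Input:** Disjoint batches $\mathcal B_1,\dots,\mathcal B_4$ of sizes $n_1,\dots,n_4$, with $n_2\ge5$, and a tuning parameter $\lambda_m$.
2. **Recalibration:** For each $j$, compute the eigenvectors $v_i$ of $S_j(\mathcal B_1)$ and the variances $\hat\kappa_i=v_i^\top S_j(\mathcal B_2)v_i$. Set $\hat\alpha_j=\mathcal R(S_j(\mathcal B_1),\hat\kappa)$.
3. **Refinement:** For each $j\ne m$, set $\widetilde\Omega_j=S_j(\mathcal B_3;\hat\alpha)^{-1}$, or the identity if the inverse does not exist.
4. **Sparse Estimation:** Rescale $S_m(\mathcal B_4;\widetilde\Omega)$ to a matrix $\bar S_m$ of trace $p_m$. Let $\widehat\Omega_m$ minimize $\operatorname{tr}(\bar S_m\Omega)-\log|\Omega|+\lambda_m\|\Omega\|_{1,\rm off}$.

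### 3.2 Theoretical Properties

The first part of our main theorem involves no tensors.

**Theorem 1.** *(a) Let $\Sigma$ be any $d\times d$ positive definite matrix. Let $R$ be a random positive semidefinite matrix of rank $r\ge1$ such that $ORO^\top$ has the law of $R$ for every orthogonal $O$. Put $S=\Sigma^{1/2}R\Sigma^{1/2}$ and $\kappa_i=v_i^\top\Sigma v_i$. Then*
$$\mathrm E\,\rho\{\mathcal R(S,\kappa),\Sigma\}\le 36\,\frac dr\log(er).$$
*(b) Put $r_j=\min(p_j,n_1p_{-j})$ and $\ell_j=(p_j/r_j)\log(er_j)$. For all $\Sigma_1,\dots,\Sigma_M$ and all $j$,*
$$\mathrm E\,\rho(\hat\alpha_j,\Sigma_j)^{1/2}\le(420\,\ell_j)^{1/2}.$$

Part (a) covers the sample covariance of a matrix normal observation whose columns have arbitrary correlations. It also covers every affine equivariant scatter estimator of fixed rank under elliptical sampling. When $S$ is invertible, the bound is $36\log(ed)$.

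Next we show that both the held-out batch and the logarithm are needed. We consider two parameter spaces $\mathcal P$, each with an associated integer $\nu$:

- all lists $(\Sigma_1,\dots,\Sigma_M)$, with $\nu=n_1$;
- all lists with $\Sigma_m=I$, with $\nu=n_1p_m$.

**Theorem 2.** *Suppose that $\nu\le p_j\le n_1p_{-j}$ for all $j\ne m$, and write $S_j=S_j(\mathcal B_1)$.*

*(a) Let each pilot $\alpha_j$ be any measurable, possibly randomized, function of $S_j$. For every $\varepsilon>0$ there is a parameter in $\mathcal P$ under which, with probability at least $1-\varepsilon$,*
$$\rho(\alpha_j,\Sigma_j)\ge(1-\varepsilon)\,p_j/\nu\quad\text{for all }j\ne m.$$
*Conversely, some such pilots satisfy $\rho(\alpha_j,\Sigma_j)\le C_\varepsilon p_j/\nu$ with probability at least $1-\varepsilon$ throughout $\mathcal P$.*

*(b) There is a parameter in $\mathcal P$ under which, with probability at least $1/2$,*
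$$\inf_\alpha\rho(\alpha,\Sigma_j)\ge c\,\frac{\log^2(p_j/\nu)}{\log(ep_j)}\quad\text{for all }j\ne m.$$
*The infimum is over all pilots that are diagonal in the eigenbasis of $S_j$.*

The eigenvalues in part (b) may depend on the true $\Sigma_j$. If $\nu\le p_j^{1-\eta}$ for a fixed $\eta>0$, the bound has order $\log p_j$. So five held-out tensors give the same worst-case order as eigenvalues chosen by an oracle. By Lemma 1, the worst-case inflation for the target mode falls from $\prod_{j\ne m}(p_j/\nu)$ to the order $\prod_{j\ne m}\log p_j$.

The refinement step removes the logarithms. We use two conditions, neither of which involves the nuisance covariances.

**Condition (D).** *Dimensions.* $\displaystyle\delta=\max_{j\ne m}\frac{p_j}{n_3p_{-j}}\prod_{l\ne j}\ell_l\to0$.

**Condition (T).** *Target mode.* The eigenvalues of $\Sigma_m$ lie in $[C_1,1/C_1]$ for a constant $C_1>0$, and $\Omega_m$ has $s_m$ nonzero off-diagonal entries. Also $p_m\to\infty$ and $(p_m+s_m)\log p_m=o(n_4p_{-m})$.

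**Theorem 3.** *Suppose that Condition (D) holds, and put $N=n_4p_{-m}$.*

*(a) Uniformly over all $\Sigma_1,\dots,\Sigma_M$,*
$$\prod_{j\ne m}\rho(\widetilde\Omega_j,\Sigma_j)=1+O_P(\delta).$$
*Moreover, the matrix $\Phi$ in (1) for the last step satisfies $\|\Phi-I\|=O_P(\sqrt{p_m/N}+p_m/N)$.*

*(b) Suppose also that Condition (T) holds and $\lambda_m=C_2\sqrt{\log p_m/N}$, where $C_2$ is a large enough constant depending on $C_1$ and $M$. Then, uniformly over all $\Sigma_j$ with $j\ne m$,*
$$\|\widehat\Omega_m-\Omega_m\|_F=O_P\Big(\sqrt{(p_m+s_m)\log p_m/N}\Big).$$

By Lemma 1 and part (a), the difference between $\Phi$ and the oracle's $\Phi^o$ is negligible compared with the oracle's own sampling error. For example, let $M\ge3$ and $p_1=\dots=p_M=d\to\infty$. The choice $(n_1,n_2,n_3)=(1,5,1)$ gives $\delta=d^{2-M}\log^{M-1}(ed)$. Thus Algorithm 1 with $n\ge8$ tensors has the asymptotic variance of the oracle with $n-7$ tensors.

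Several limits of these results should be noted. Theorem 2 bounds the variance of the matrix passed to the graphical lasso, and part (a) concerns pilots computed one mode at a time. Theorems 1 and 2(b) can differ by up to a logarithmic factor when $\nu=p_j^{1-o(1)}$. We have not optimized constants or studied rounding errors. We do not know whether the simpler choice $\gamma_i=1/\kappa_i$ also satisfies Theorem 1.

### 3.3 Connection with existing approaches

Theorem 3(b) gives the rate of Lyu et al. (2019) and Min et al. (2022), who assume bounded eigenvalues on all modes. The non-cyclic method of Zhou (2014) for matrices also has guarantees that depend on the nuisance spectrum. McCormack & Hoff (2023) showed that partial trace estimators, which use identity pilots, are inefficient for dispersed spectra. Their closed-form correction for matrices needs $n\ge\max(p_1,p_2)$. Theorem 2(a) extends the inefficiency to every function of the Gram matrix, and Theorem 3 removes it with $n$ far below the dimensions.

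Maximum likelihood has guarantees that are free of condition numbers. Franks et al. (2026) proved them for tensors when $np\gtrsim\max_jp_j^3$, with a bound on the number of flip-flop iterations that grows with the condition number. He & Cheng (2026) lowered the threshold to $np\gtrsim\max_jp_j^2$ and left convergence of the algorithm at that threshold open. When the Gram matrices are invertible and $n_3\asymp n$, Condition (D) holds within logarithmic factors of the latter threshold. Our pilots need a fixed number of matrix factorizations, and Theorem 3 gives the oracle's variance constant on modes of every size.

Keeping sample eigenvectors and replacing the eigenvalues goes back to Stein. See Ledoit & Péché (2011), and Burda & Jarosz (2022) for correlated samples. Estimating the new eigenvalues on held-out data is due to Abadir et al. (2014) and Lam (2016). A related correction in a Kronecker eigenbasis is used in optimization (George et al. 2018). The guarantees we know in this literature restrict the spectrum, the dependence between samples, or the dimension. Theorem 1 has no such restriction. Its new ingredient is the rule (2), which reduces a question about eigenvectors to Gaussian elimination on a random matrix, a process studied by Yeung & Chan (1997).

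## 4 An Ill-conditioned Example

In place of a numerical study, we analyze one model exactly. The unpenalized cyclic algorithm, or flip-flop, starts from identity matrices. In each sweep it sets $\alpha_j\leftarrow S_j(\mathcal B;\alpha)^{-1}$ for $j=1,\dots,M$ in turn.

**Proposition 1.** *Let $p_1=\dots=p_M=d>|\mathcal B|$ and $\Sigma_1=I$. For $j\ge2$, let $\Sigma_j=e_1e_1^\top+L^{-1}(I-e_1e_1^\top)$. After any fixed number of sweeps, $\rho(\alpha_j,\Sigma_j)\to d$ almost surely as $L\to\infty$, for every $j\ge2$.*

With these pilots, an entire tensor is worth a single fiber for estimating $\Sigma_1$. Table 1 collects the comparisons.

| Pilot | Worst-case inflation per mode |
|---|---|
| Flip-flop, any fixed number of sweeps | $d$ |
| Best function of the Gram matrix | order $d/n_0$ |
| Gram eigenvectors with oracle eigenvalues, or with (2) | order $\log d$ |
| Algorithm 1 after refinement | $1+o_P(1)$ |

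Table 1: Variance inflation for $M\ge3$ modes of dimension $d\to\infty$, using $n_0$ pilot observations with $7\le n_0\le d^{1-\eta}$.

# Supplementary Materials

## A Theoretical Analysis

### A.1 Proof of Lemma 1

Place the matrices $Z_{i(m)}$, $i\in\mathcal B$, side by side to form $Z$. Let $W$ be the Kronecker product in the statement. Then $S_m(\mathcal B;\alpha)=\Sigma_m^{1/2}ZWZ^\top\Sigma_m^{1/2}$. Diagonalizing $W$ gives (1), and $\Phi^o=N^{-1}\sum_ig_ig_i^\top$ with the same $g_i$.

Traces multiply over Kronecker products, so $\sum_iw_i^2=\rho_{-m}/N$ and $\sum_i(w_i-1/N)^2=(\rho_{-m}-1)/N$. The covariance identities follow from the independence of the $g_i$. □

### A.2 Two auxiliary results

Fix subspaces $\mathcal F_1\subset\dots\subset\mathcal F_d=\mathbb R^d$ with $\dim\mathcal F_k=k$. Let $g_1,g_2,\dots$ be independent $N(0,I_d)$. For $0\le s<l\le d$, define
$$\mathcal E(s,l)=\mathcal F_l\cap\{g_1,\dots,g_s\}^\perp ,$$
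which has dimension $l-s$ almost surely. Let $t_k$ be a unit vector spanning $\mathcal E(k-1,k)$.

**Proposition A.1.** *Given $g_1,\dots,g_s$ with $s<l$, the line through $t_l$ is uniform in $\mathcal E(s,l)$. Consequently, with $h=|k-l|+1$,*
$$\mathrm E\langle t_k,t_l\rangle^2=\frac1h,\qquad \mathrm E\langle t_k,t_l\rangle^4=\frac3{h(h+2)}.$$

*Proof.* The projections of $g_{s+1},\dots,g_{l-1}$ on $\mathcal E(s,l)$ are conditionally independent standard Gaussian vectors of that space, and $t_l$ spans their orthogonal complement in it. This proves the first claim.

For $k\le l$, take $s=k-1$. Then $t_k$ is a fixed unit vector of the $h$-dimensional space $\mathcal E(k-1,l)$. The moments are those of one coordinate of a uniform point on its sphere. □

We will use the bound
$$\sum_{k,l\le r}\frac1{|k-l|+1}\le2r\log(er). \tag{A.1}$$

We also use a standard consequence of Bernstein's inequality and a $1/4$-net of the sphere (Vershynin 2018, Theorem 2.8.2 and Section 4.4). If $0\le w_i\le1/N'$ and $\sum_iw_i\le1$, then with probability at least $1-2e^{-x}$,
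$$\Big\|\sum_iw_i(g_ig_i^\top-I)\Big\|\le C\Big\{\sqrt{\frac{d+x}{N'}}+\frac{d+x}{N'}\Big\}. \tag{A.2}$$

**Proposition A.2.** *Let $\Phi=\sum_iw_ig_ig_i^\top$, where $w_i\ge0$, $\sum_iw_i=1$, $\sum_iw_i^2\le1/N'$ and $N'\ge Cd$. Then $\mathrm E\|\Phi-I\|_F^2\le2d^2/N'$. With probability at least $1-2e^{-cN'}$,*
$$\Phi\succeq I/2,\qquad 1-\frac1{\rho(\Phi^{-1},I)}\le\frac4d\|\Phi-I\|_F^2 .$$

*Proof.* The expectation equals $d(d+1)\sum_iw_i^2$.

Put $w_i'=\min(w_i,1/N')$. Since $w_i-w_i'\le N'w_i^2/4$, we have $\sum_iw_i'\ge3/4$. Applying (A.2) to $w'$ with $x=cN'$ gives $\Phi\succeq\sum_iw_i'g_ig_i^\top\succeq I/2$. On this event,
$$d\Big\{1-\frac1{\rho(\Phi^{-1},I)}\Big\}=\min_u\|u\Phi^{-1}-I\|_F^2\le\|\Phi^{-1}\|^2\|\Phi-I\|_F^2 .\qquad\square$$

### A.3 Proof of Theorem 1

The proof uses two symmetries. In the population metric, the vectors $V\tau_k$ have angles whose law is free of parameters. In the sample eigenbasis, their law is unchanged by sign changes. Averaging over signs then produces a pilot that is diagonal in that basis.

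Put $K=V^\top\Sigma V$, so that $K_{ii}=\kappa_i$. Define
$$q_k=\sum_i\tau_{ki}^2\kappa_i,\qquad \theta_k=\frac{\tau_k^\top K\tau_k}{q_k},\qquad c_{kl}^2=\frac{(\tau_k^\top K\tau_l)^2}{(\tau_k^\top K\tau_k)(\tau_l^\top K\tau_l)}.$$

*Step 1: the angles.* Let $x_k=\Sigma^{-1/2}Vy_k$. Given $S$, these vectors are independent $N(0,R)$. Hence $x_1,\dots,x_r$ are almost surely linearly independent, and their unconditional joint law is rotation invariant. There is only one rotation invariant law for a chain of subspaces of given dimensions. The nested spans of the $x_k$ therefore have the same law as those of $g_1,\dots,g_r$.

The vectors $Vf_k$ are standard Gaussian and independent of $(S,y_1,\dots,y_r)$. So the spaces $\mathcal F_k=\Sigma^{1/2}\operatorname{span}(Vf_1,\dots,Vf_k)$ are independent of the $x_k$.

The vector $\Sigma^{1/2}V\tau_k$ lies in $\mathcal F_k$. Its inner product with $x_i$ is $\tau_k^\top y_i$, which vanishes for $i<k$. Conditioning on the $\mathcal F_k$ and applying Proposition A.1 gives
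$$\mathrm E\,c_{kl}^4\le\frac3{(|k-l|+1)^2}. \tag{A.3}$$

*Step 2: the signs.* Let $\epsilon$ be an independent diagonal matrix of independent uniform signs. Replacing every $(f_k,y_k)$ by $(\epsilon f_k,\epsilon y_k)$ preserves their conditional law given $S$. It replaces every $\tau_k$ by $\epsilon\tau_k$ and leaves $q_k$ unchanged.

In particular, $\theta_k$ has the law of $\|K^{1/2}\epsilon\tau_k\|^2/q_k$. Given $(S,\tau_k)$, the coordinates of $K^{1/2}\epsilon\tau_k$ are Rademacher sums whose variances add up to $q_k$. A Rademacher sum of variance $\sigma^2$ has eighth moment at most the Gaussian value $105\sigma^8$. Minkowski's inequality in $L^4$ now gives
$$\mathrm E\,\theta_k^4\le105. \tag{A.4}$$

*Step 3: averaging.* Define
$$B_k=\frac{K^{1/2}\operatorname{diag}(\tau_{k1}^2,\dots,\tau_{kd}^2)K^{1/2}}{q_k}=\mathrm E_\epsilon\,\frac{K^{1/2}\epsilon\tau_k\tau_k^\top\epsilon K^{1/2}}{q_k}.$$
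Each $B_k$ is positive semidefinite with trace one. Their sum is $B=K^{1/2}\operatorname{diag}(\gamma)K^{1/2}$, so $\rho\{\mathcal R(S,\kappa),\Sigma\}=d\|B\|_F^2/r^2$.

Jensen's inequality for $\mathrm E_\epsilon$, followed by the invariance in Step 2, gives
$$\mathrm E\|B\|_F^2\le\mathrm E\sum_{k,l}\frac{(\tau_k^\top K\tau_l)^2}{q_kq_l}=\sum_{k,l}\mathrm E\,(c_{kl}^2\theta_k\theta_l).$$
By Hölder's inequality, (A.3) and (A.4), each term is at most $\sqrt{315}/(|k-l|+1)$. Then (A.1) yields $\mathrm E\|B\|_F^2\le36\,r\log(er)$. This proves (a).

*Step 4: held-out variances.* By Lemma 1, $S_j(\mathcal B_1)$ satisfies the hypothesis of (a) with $d=p_j$ and $r=r_j$. Condition on this matrix and on the $\tau_k$.

In the representation (1) of $S_j(\mathcal B_2)$, every weight is repeated $n_2$ times. Up to a common scale factor, which does not affect $\rho$, each $\hat\kappa_i/\kappa_i$ is therefore a convex combination of $\chi^2_{n_2}/n_2$ variables. The same is true of $\xi_k=\sum_i\tau_{ki}^2\hat\kappa_i/q_k$. Since $n_2\ge5$, Jensen's inequality bounds the conditional moments:
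$$\mathrm E\,\xi_k^2\le7/5,\qquad \mathrm E\,\xi_k^{-2}\le25/3 .$$

Using $\hat\kappa$ replaces $B$ by $\hat B=\sum_kB_k/\xi_k$. Because $\operatorname{tr}(B_kB_l)\ge0$, the Cauchy–Schwarz inequality gives $\mathrm E\|\hat B\|_F^2\le(25/3)\,\mathrm E\|B\|_F^2$. Also $\operatorname{tr}\hat B=\sum_k1/\xi_k\ge r/\bar\xi$, where $\bar\xi$ is the mean of the $\xi_k$. Hence
$$\big\{\mathrm E\,\rho(\hat\alpha_j,\Sigma_j)^{1/2}\big\}^2\le\frac d{r^2}\,\mathrm E\|\hat B\|_F^2\;\mathrm E\,\bar\xi^2\le420\,\frac dr\log(er).\qquad\square$$

### A.4 Proof of Theorem 2

We keep all dimensions fixed, put a prior indexed by $L$ on $\mathcal P$, and let $L\to\infty$. It suffices to prove the probability bounds under this prior, since some parameter does at least as badly as the average.

Independently for each mode $l$ that is unrestricted in $\mathcal P$, let
$$\Sigma_l=O_lD_lO_l^\top,\qquad D_l=\operatorname{diag}(e^{La_{l1}},\dots,e^{La_{lp_l}}).$$
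Here $O_l$ is Haar orthogonal and $a_{l1}>\dots>a_{lp_l}$ are ordered independent uniform variables on $(0,1)$.

Fix $j\ne m$, drop this index, and write $d=p_j$. As in Lemma 1,
$$S=OD^{1/2}RD^{1/2}O^\top,\qquad R=\sum_{i=1}^{n_1p_{-j}}e^{Lb_i}g_ig_i^\top .$$
The exponents $b_1\ge b_2\ge\cdots$ are the sums $\sum_la_{li_l}$ over the other unrestricted modes, each repeated $\nu$ times. They lie in $[0,M-1]$ and are constant on consecutive *blocks* of $\nu$ indices.

If $k$ and $l$ are in different blocks, $b_k-b_l$ has no atoms. Indeed, it equals one of finitely many nonzero linear forms in a vector that has a density. The variables $O$, $a$, $b$ and $G=(g_1,g_2,\dots)$ are independent, and their laws do not depend on $L$.

*Step 1: the eigenvectors.* Write $D^{1/2}RD^{1/2}=V\Lambda V^\top$ with $\Lambda_1\ge\dots\ge\Lambda_d$. Let $U=D^{1/2}VD^{-1/2}$, with columns $u_k$. Fix $(a,b,G)$ such that all leading square submatrices $G_{[k]}$ are invertible and different blocks have different exponents. This holds almost surely.

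The product $\Lambda_1\cdots\Lambda_k$ is the squared norm of the $k$th exterior power of $D^{1/2}G\operatorname{diag}(e^{Lb_i/2})$. Bounding this norm below by the leading minor and above by submultiplicativity gives
$$(\det G_{[k]})^2\le\prod_{i\le k}\Lambda_ie^{-L(a_i+b_i)}\le\|G\|^{2k}.$$
Thus $\Lambda_k\asymp e^{L(a_k+b_k)}$, with constants depending only on $G$.

We have $U_{ik}=e^{L(a_i-a_k)/2}V_{ik}$, so $|U_{kk}|\le1$ and $U_{ik}\to0$ for $i>k$. Moreover $u_k^\top Ru_k=\Lambda_ke^{-La_k}$, so
$$(g_i^\top u_k)^2=O(e^{L(b_k-b_i)}).$$
This is bounded for $i\le k$ and tends to zero when $i$ is in an earlier block than $k$. Since $G_{[k]}$ is invertible, $u_k$ is bounded. We obtain three facts.

1. Both $U$ and $U^{-1}$ are bounded, because $|\det U|=1$.
2. If $s$ is a multiple of $\nu$ and $s<k\le s+\nu$, every limit point of $u_k/\|u_k\|$ lies in $\mathcal E(s,k)$. Here $\mathcal F_k$ is the span of the first $k$ coordinate vectors.
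3. $V_{ik}^2\to\mathbf 1\{i=k\}$. Indeed, boundedness of $U$ gives $V_{ik}\to0$ for $i<k$, and $V$ is orthogonal.

The convergence in fact 3 is uniform over $a$ in compact subsets of the open simplex $\Delta=\{1>a_1>\dots>a_d>0\}$.

*Step 2: the eigenvalues.* Put $z_k=L^{-1}\log\Lambda_k$ and $z_k^0=a_k+b_k$ for $k\le d$. We claim that the law of $(z,b)$ converges in total variation to that of $(z^0,b)$.

Fix $(b,G)$ and a compact convex set $\Delta'\subset\Delta$. For large $L$, the eigenvalues are simple on $\Delta'$, and first-order perturbation gives $\partial z_k/\partial a_i=V_{ik}^2$. By Step 1, the map $a\mapsto z$ converges in $C^1(\Delta')$ to the translation $a\mapsto z^0$. For large $L$ it is therefore injective, its Jacobian is $1+o(1)$, and its image lies in the translate of $\Delta$.

Hence the image of the law of $a$ restricted to $\Delta'$ is at most $1+o(1)$ times the law of $z^0$. Letting $\Delta'$ increase to $\Delta$ and integrating over $(b,G)$ proves the claim.

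*Step 3: the lower bound in (a).* The matrix $Q=OV$ is Haar and independent of $(a,b,G)$, and $S=Q\Lambda Q^\top$. So $\alpha'=Q^\top\alpha Q$ is a function of $z$, $Q$ and the external randomization. The matrix $\Sigma^{1/2}\alpha\Sigma^{1/2}$ is orthogonally similar to
$$A=U\Gamma U^\top,\qquad \Gamma=D^{1/2}\alpha'D^{1/2}. \tag{A.5}$$

Take $k$ and $l$ in different blocks. On the event $\alpha'_{kk}\alpha'_{ll}>0$,
$$L^{-1}\log(\Gamma_{kk}/\Gamma_{ll})=\zeta-(b_k-b_l)+o_P(1),\qquad \zeta=z_k-z_l+L^{-1}\log(\alpha'_{kk}/\alpha'_{ll}).$$
Set $\zeta=0$ off this event. Given $b$, the vector $z^0$ lies in $[0,M]^d$ and has density at most $d!$. By Step 2 and Fubini's theorem, whatever the pilot rule,
$$\limsup_{L\to\infty}P\{|\zeta-(b_k-b_l)|\le\eta\}\le d!\,M^d\sup_xP(|b_k-b_l-x|\le\eta).$$
The right side tends to zero with $\eta$, because $b_k-b_l$ has no atoms. It follows that $\min(\Gamma_{kk},\Gamma_{ll})=o_P(\|\Gamma\|)$. This also holds trivially when $\alpha'_{kk}\alpha'_{ll}=0$.

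Since $\Gamma$ is positive semidefinite, all its entries outside the diagonal block containing its largest diagonal entry are $o_P(\|\Gamma\|)$. By fact 1, $A$ is then within $o_P(\|A\|)$ of a matrix of rank at most $\nu$. Therefore $(\operatorname{tr}A)^2/\|A\|_F^2\le\nu+o_P(1)$, that is, $\rho\ge d/\nu-o_P(1)$. A union bound over $j$ completes the argument.

*Step 4: the converse in (a).* Invert the leading block of $S$ of size $d'=\max(1,\lfloor\eta\nu\rfloor)$ and pad it with zeros. The inflation of this pilot is $d/d'$ times its inflation within the block. The latter equals one if $d'=1$.

Otherwise $\nu\ge2/\eta$. Throughout $\mathcal P$, the weights in (1) are at most $1/\nu$. For small $\eta$, Proposition A.2 with $N'=\nu$ and Markov's inequality bound the inflation within the block by $2$, except with probability $2e^{-2c/\eta}+16\eta$. Thus $\rho\le4d/(\eta\nu)$ with the required probability.

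*Step 5: part (b).* We may assume $d>\nu$. Now $\Gamma$ in (A.5) is diagonal. By fact 2, every subsequential limit of $A/\operatorname{tr}A$ has the form
$$A_\infty=\sum_sA_s,\qquad A_s\succeq0,\qquad \operatorname{range}A_s\subset\mathcal E(s,\min(s+\nu,d)), \tag{A.6}$$
where $s$ runs over the multiples of $\nu$ in $[0,d)$. We bound $\operatorname{tr}A_\infty/\|A_\infty\|_F$ for all such matrices at once.

Let $H=\sum_{k\le d}t_kt_k^\top$. By Proposition A.1 and (A.1), $\mathrm E\|H\|_F^2\le2d\log(ed)$. Put
$$J=\lfloor\sqrt{d\nu}\rfloor,\qquad \mu=\sum_{l=\nu}^J\frac1l\ge\tfrac12\log(d/\nu).$$
For $s\le d-J$, let $P_s$ be the projection on $\mathcal E(s,s+\nu)$ and define $Y_s=\sum_{l=\nu}^JP_st_{s+l}t_{s+l}^\top P_s$. We claim that
$$\mathrm E\|Y_s-\mu P_s\|_F^2\le8\nu\log(ed). \tag{A.7}$$

Conditioning on $g_1,\dots,g_s$ and working in their orthogonal complement reduces the claim to $s=0$. Fix a unit vector $v\in\mathcal F_\nu$. Proposition A.1 gives $\mathrm E\,v^\top Y_0v=\mu$.

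For $\nu\le l\le l'$, the joint law of the lines through $t_l$ and $t_{l'}$ is invariant under orthogonal maps of $\mathcal F_l$. We may therefore average $v$ over the unit sphere of $\mathcal F_l$:
$$\mathrm E\langle v,t_l\rangle^2\langle v,t_{l'}\rangle^2=\frac{\mathrm E\|P_{\mathcal F_l}t_{l'}\|^2+2\mathrm E\langle t_l,t_{l'}\rangle^2}{l(l+2)}=\frac{l/l'+2/(l'-l+1)}{l(l+2)}.$$
So the covariance of the two squares is at most $2/\{l^2(l'-l+1)\}$. Summing, and using $\sum_{l\ge\nu}l^{-2}\le2/\nu$, gives $\operatorname{Var}(v^\top Y_0v)\le8\log(ed)/\nu$. By polarization, the same bound holds for each of the $\nu^2$ entries of $Y_0$ in an orthonormal basis of $\mathcal F_\nu$. This proves (A.7).

For $s\le d-J$ we have
$$\operatorname{tr}(HA_s)\ge\operatorname{tr}(Y_sA_s)\ge\mu\operatorname{tr}A_s-\|Y_s-\mu P_s\|_F\|A_s\|_F .$$
Also $\sum_s\|A_s\|_F^2\le\|A_\infty\|_F^2$, since the $A_s$ are positive semidefinite. The terms with $s>d-J$ add up to a matrix of rank at most $J$, whose trace is at most $\sqrt J\|A_\infty\|_F$. Combining these bounds,
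$$\frac{\operatorname{tr}A_\infty}{\|A_\infty\|_F}\le\frac1\mu\Big\{\|H\|_F+\Big(\sum_{s\le d-J}\|Y_s-\mu P_s\|_F^2\Big)^{1/2}\Big\}+\sqrt J .$$

The right side depends only on $G$. The sum has at most $d/\nu$ terms, and $J\le Cd/\log^2(d/\nu)$. By Markov's inequality, with probability at least $1-1/(4M)$ the right side is at most $C\sqrt{d\log(ed)}/\log(d/\nu)$.

On this event, (A.6) and compactness give
$$\liminf_{L\to\infty}\ \inf_\alpha\rho(\alpha,\Sigma)\ge c\,\frac{\log^2(d/\nu)}{\log(ed)}.$$
After halving $c$, Fatou's lemma and a union bound over $j$ prove (b) for large $L$. □

### A.5 Proof of Theorem 3

*(a)* Fix $j\ne m$ and condition on $\hat\alpha$. By Lemma 1, $S_j(\mathcal B_3;\hat\alpha)\propto\Sigma_j^{1/2}\Phi_j\Sigma_j^{1/2}$. The squared weights of $\Phi_j$ sum to $1/N'$, where
$$N'=\frac{n_3p_{-j}}{\prod_{l\ne j}\rho(\hat\alpha_l,\Sigma_l)}.$$
Theorem 1(b) gives $p_j/N'=O_P(\delta)$, uniformly in the parameters.

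By Proposition A.2, $\|\Phi_j-I\|_F^2/p_j=O_P(\delta)$. With probability tending to one, $\Phi_j\succeq I/2$ and $\operatorname{tr}\Phi_j\le2p_j$. The same proposition gives
$$\rho(\widetilde\Omega_j,\Sigma_j)=\rho(\Phi_j^{-1},I)=1+O_P(\delta).$$
Multiplying over $j$ proves the first claim.

On the event above, $\|\Phi_j^{-1}\|\le2$ and $\operatorname{tr}\Phi_j^{-1}\ge p_j^2/\operatorname{tr}\Phi_j\ge p_j/2$. So every weight in the representation (1) of $S_m(\mathcal B_4;\widetilde\Omega)$ is at most $4^{M-1}/N$. The second claim follows from (A.2).

*(b)* Condition on the pilots and use the same bound on the weights. Bernstein's inequality and a union bound over the entries show that, with probability tending to one,
$$\|\Sigma_m^{1/2}\Phi\Sigma_m^{1/2}-\Sigma_m\|_{\max}\le C'\sqrt{\log p_m/N},$$
where $C'$ depends on $C_1$ and $M$. Rescaling to trace $p_m$ changes only this constant. Hence $\|\bar S_m-\Sigma_m\|_{\max}\le\lambda_m$ when $C_2$ is large.

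We finish with the argument of Rothman et al. (2008). Let $\Xi$ be symmetric with $\|\Xi\|_F\le C_1/2$. Replacing $\Omega_m$ by $\Omega_m+\Xi$ increases the objective by at least
$$c'\|\Xi\|_F^2-\lambda_m(\sqrt{p_m}+2\sqrt{s_m})\|\Xi\|_F,$$
where $c'>0$ depends only on $C_1$. The first term comes from the curvature of the log determinant. The second uses the fact that the penalty dominates the linear term outside the support of $\Omega_m$.

The increase is positive on the sphere of radius $2\lambda_m(\sqrt{p_m}+2\sqrt{s_m})/c'$, and this radius tends to zero by Condition (T). By convexity, $\widehat\Omega_m-\Omega_m$ lies inside that sphere. □

### A.6 Proof of Proposition 1

Write $n_0=|\mathcal B|$ and $A_j=\Sigma_j^{1/2}\alpha_j\Sigma_j^{1/2}$. The update becomes $A_j\leftarrow\Psi_j(A)^{-1}$, where
$$\Psi_j(A)=\sum_iZ_{i(j)}\Big(\bigotimes_{l\ne j}A_l\Big)Z_{i(j)}^\top .$$
Write $A\approx A'$ if the condition number of $A'^{-1/2}AA'^{-1/2}$ stays bounded as $L\to\infty$. This relation is preserved by inversion. It is also preserved by $\Psi_j$, which is monotone and homogeneous in each argument.

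Let $\mathcal U$ be the span of the $n_0$ fibers $Z_i(\cdot,1,\dots,1)$. Let $\Pi_1$ be the projection on $\mathcal U^\perp$, and let $\Pi_j=e_1e_1^\top$ for $j\ge2$. Put $A_j^0=\Pi_j+L^{-1}(I-\Pi_j)$. Since $Z_i\times\{\Pi\}=0$,
$$L^{1/2}Z_i\times\{(A^0)^{1/2}\}\longrightarrow\sum_{l=1}^MZ_i\times\{\Pi_1,\dots,I-\Pi_l,\dots,\Pi_M\}.$$

The mode-$j$ Gram matrix of the limiting tensors is block diagonal with respect to $\Pi_j$. It is almost surely invertible, as we now check.

- For $j=1$, the block on $\mathcal U$ is formed from fibers that span $\mathcal U$. The block on $\mathcal U^\perp$ has dimension $d-n_0$ and includes $n_0(d-1)$ standard Gaussian fibers that are independent given $\mathcal U$.
- For $j\ge2$, the term $l=1$ makes the block on $e_1$ positive. The block on $e_1^\perp$ is formed from $n_0(d-n_0)\ge d-1$ standard Gaussian fibers that are independent given $\mathcal U$.

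This Gram matrix is the limit of $L(A_j^0)^{1/2}\Psi_j(A^0)(A_j^0)^{1/2}$. Therefore $\Psi_j(A^0)^{-1}\approx A_j^0$ for every $j$.

Initially $A_l=A_l^0$ for all $l\ge2$, and the first update does not use $A_1$. By induction, $A_j\approx A_j^0$ after any fixed number of sweeps. For $j\ge2$, this implies $A_j/\operatorname{tr}A_j\to e_1e_1^\top$, so $\rho(\alpha_j,\Sigma_j)\to d$. □
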